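# A Population-Independent Ceiling on Equilibrium Payoffs in a Slowly Changing Social-Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

A population can hold knowledge that none of its members would be likely to discover in a lifetime. We ask how good that knowledge can become when each member learns only for its own benefit. Our setting is Cultaptation, the game of the international social-learning tournament. Agents may use any history-dependent rule to choose between innovating, observing one other agent, and exploiting the best action on their record.

Let $d$ be the probability of death. Let $x$ be the utility of a random action, which takes finitely many positive values, and let $\theta^*$ be the largest solution of $\theta=(1-d)\,\mathbb E[x\mid x>\theta]$. We prove the following:

1. If the probability of change is below a bound that depends only on $d$ and the law of $x$, no symmetric Nash equilibrium pays more than $\theta^*/(1-d)$ per round in expectation. This holds for every number of agents and of actions.
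2. For all but finitely many $d$, this ceiling is sharp. For every solution $\theta$, exact equilibria approach the payoff $\theta/(1-d)$ when first the numbers of agents and actions, then the length of the game, and then the time between changes tend to infinity. For truncated geometric utilities these payoffs are of order $1/d$, while a lone learner obtains $O(\log(1/d))$.
3. In every symmetric equilibrium of a large, long, slowly changing game, nearly every agent learns once and then exploits for life. If $\min x<(1-d)\,\mathbb E x$, that one learning move is nearly always an observation.

**Keywords:** Evolutionary Games, Social Learning, Cultaptation, Nash Equilibrium, Rogers' Paradox

## 1 Introduction

By watching others, an individual can acquire in one step a behavior that took many trials to find. There is little agreement on how much a population gains from this. Rogers [16] showed that the gain can be zero. Henrich [7] argued that the skills a population can maintain grow with its size.

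Cultaptation [15] is a good place to study the question, because it does not prescribe how agents learn:

- In each round an agent innovates, observes, or exploits, and may base this choice on everything it has experienced.
- Only exploitation pays, and only exploitation can be observed. What an agent sees has therefore been filtered by the decisions of others.
- Agents die, and the utilities of actions change at random.

Carr, Raboin, Parker and Nau [4] identified expected per-round utility as the measure of a strategy's success, and approximated symmetric equilibria of small instances by iterated lookahead search. Their experiments suggested that the equilibrium might be unique, that it mostly exploits, and that it prefers observation to innovation. What the exact equilibria do, and how much they pay, remained open.

We address both questions for slowly changing environments, assuming that an agent who exploits uses the best action on its record. Our results are as follows:

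1. **A ceiling on every equilibrium (Section 6).** We bound the payoff of every symmetric equilibrium in terms of the utility distribution, the probability of death $d$, and the probability of change $c$. The bound applies whenever $c\le d^2/2$. It holds in the finite-population game itself and does not involve the population size.

   *Generalizability:* The proof works on any observation network, and for any way of choosing a demonstrator that ignores payoffs.

2. **Equilibria that approach the ceiling (Section 7).** For generic $d$, we construct exact equilibria whose payoffs approach the ceiling. They occur in slowly changing games that are long, and whose numbers of agents and actions are large relative to that length. The construction also shows that such a game can have many equilibria with different payoffs.

3. **What removes the ceiling (Section 7.4).** In the same games, the highest possible utility is approached by a near-Nash equilibrium. It is approached by exact equilibria if each observation reports the better of two demonstrators.

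4. **Behavior common to all equilibria (Section 8).** As the game becomes large, long and slowly changing, at any relative rates, all learning after an agent's first round disappears. Innovation disappears too, provided the worst utility is below $1-d$ times the mean.

5. **Implications.** Take geometric utilities, truncated at an arbitrarily high value, and the tournament's death rate $d=0.02$. In the limit of Section 7, a lone learner earns at most 4.62 per round. There are equilibria that earn 99, and none earns more than 100. Thus copying can raise the payoff from logarithmic to linear in the lifespan, but no population is large enough to take it further.

## 2 Cultaptation Social-Learning Game

We follow the description in [4]. There are $N$ agents and $\mu$ actions. Each action has a value drawn from a distribution $\pi$ with finite support $V\subset(0,\infty)$. At the start of each round, each value is independently redrawn from $\pi$ with probability $c<1$. Each agent then makes one of three moves. The move returns a *percept*, consisting of an action and a value.

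**Innovation.** Inv returns a uniformly random action that the agent does not know, together with its current value. It pays nothing.

**Observation.** Obs picks uniformly among the other agents who exploited in the previous round, and returns that agent's action and payoff. If there is no such agent, the percept is empty. It pays nothing.

**Exploitation.** An agent's *record* for an action is the value in its latest percept about that action. Exploit plays the action with the highest record, breaking ties in favor of the most recent percept. It pays and returns that action's current value.

We call Inv and Obs *learning moves*. Inv is illegal for an agent who knows every action, and Exploit is illegal for one who knows none. At the end of the round, each agent independently dies with probability $d\in(0,1)$ and is replaced by a newborn who knows nothing. We write $q=1-d$.

**Strategies.** A history is an agent's sequence of moves and percepts, taken up to renaming of the actions. A strategy assigns to each history a probability distribution over the legal moves.

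In [4] an agent may exploit any action it knows. Fixing that choice is a restriction, which Section 6.3 removes when $c=0$. We evaluate strategies by expected per-round utility and do not model reproduction or mutation.

## 3 Motivating Discussion

This section explains informally where our main equation comes from. Throughout the paper, $x$ denotes a sample from $\pi$.

### 3.1 Learning Alone

Consider an old agent in a static environment. Exploiting a value $y$ for life is worth about $y/d$. Innovating once first is worth about $q\,\mathbb E\max(x,y)/d$. The agent therefore searches until it reaches the reservation value $R$, the unique solution of

$$R=q\,\mathbb E\max(x,R). \tag{1}$$

### 3.2 Learning from a Selective Population

Now suppose that everyone exploits exactly the values above $\theta$. An observer never sees the failed trials, so the mean observed value is

$$M(\theta)=\mathbb E[x\mid x>\theta].$$

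For $\theta\ge v_{\max}=\max V$ we set $M(\theta)=v_{\max}$. An agent holding the value $\theta$ is indifferent about observing when

$$\theta=q\,M(\theta). \tag{2}$$

Let $\theta^*$ be the largest solution of (2).

This argument assumes a common threshold and a constant distribution of observations, and neither need hold. Thresholds can depend on age. A single redraw can affect the whole population, producing the structural shocks studied in [4]. An agent can infer the state of the population from its percepts, and its own moves affect what others do. One might also expect a ratchet, in which better observations make agents more selective, and this improves observations further. We will show that, when change is slow, none of these effects lifts an equilibrium above $M(\theta^*)$.

## 4 Related Work

### 4.1 Social Learning

Boyd and Richerson [3] and Enquist et al. [5] showed that combining social and individual learning selectively can escape Rogers' paradox. In the tournament [15], the best entries learned almost entirely by observing, which the organizers attributed to filtering by the demonstrators.

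Nakayama, Hisakado and Mori [13] solved a simplified version of the game, with one good action and a strategy consisting of a single copying probability. They found a unique equilibrium, which can outperform individual learning. With only one good action, the question of how high the payoff can climb does not arise.

Henrich's population-size effect [7] assumes that learners copy the most skilled individual. Wakano and Miura [17] and Kobayashi et al. [8] showed that evolutionarily stable learning schedules can accumulate much less culture than optimal ones. In those models a strategy is an allocation of time, and the rule of transmission is given. In Cultaptation, what is transmitted depends on every agent's history-dependent choices.

### 4.2 Related Analytical Techniques

Equation (1) is the reservation-value equation of search theory [11]. The closest antecedent of (2) is the growth model of Perla and Tonetti [14]. There a continuum of firms choose between producing and copying a random producer, the marginal firm obeys an indifference condition of the same kind, and growth depends on the tail of the productivity distribution. In their model the distribution evolves deterministically and firms know it. Our upper bound covers every symmetric equilibrium of a finite random population in which each agent knows only its own history.

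Section 8 adapts the improvement principle of Banerjee and Fudenberg [1], according to which an agent can do as well as the agent it samples. The contrast between one sample and two also appears in their work. Lévy, Pęski and Vieille [10] study stationary social learning about a changing binary state, and Banihashem et al. [2] prove learning failures for myopic bandit agents. The downward induction in Section 6 resembles the unraveling argument for disclosure games [12].

## 5 Formal Model

Constants in $O(\cdot)$ depend only on $d$ and $\pi$.

### 5.1 Length of the Game

We evaluate strategies from the viewpoint of a *focal agent*, born in a round $\tau$ that it does not observe. A parameter $\beta\in[0,1)$ describes the length of the game.

- If $\beta>0$, play begins in round 1 with independent values and $N$ *founders*. Founders know that they are founders and, having nobody to observe, innovate in round 1. Play continues forever, but $\Pr(\tau=r)=\beta(1-\beta)^{r-1}$, so the effective length is $1/\beta$.
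- If $\beta=0$, play is stationary, as in the infinite game of [4]. Whenever all agents die in two consecutive rounds, the population restarts with no knowledge and nothing to observe. Such resets occur infinitely often, so play can be generated from the last reset before $\tau$.

### 5.2 Evaluating Strategies

Let $u_t$ be the focal agent's payoff at age $t\ge1$, conditional on its living that long. Suppose it uses $s'$ and everyone else uses $s$. Its expected per-round utility [4] is

$$\mathrm{EPRU}(s'\mid s)=\sum_{j\ge1}dq^{j-1}\,\mathbb E\Big[\frac1j\sum_{t\le j}u_t\Big]=\sum_{t\ge1}w_t\,\mathbb Eu_t,\qquad w_t=dq^{t-1}\sum_{k\ge0}\frac{q^k}{t+k}.$$

Put $W_t=\sum_{j\ge t}w_j$. Comparing the series term by term gives $\frac{t}{t+1}q\le w_{t+1}/w_t<q$. Hence

$$w_{t+k}\le q^kw_t,\qquad W_{t+1}\le \frac qd\,w_t,\qquad \frac{w_{t+1}}{w_t}\to q,\qquad \frac{W_{t+1}}{W_t}\to q. \tag{3}$$

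Since $u_1=0$, we define the *level* of a strategy as $\mathrm{EPRU}/W_2$. This is the constant payoff from age 2 onward that would give the same EPRU. The level of an equilibrium is its level against itself.

The action named in a percept is independent of all redraws after the round that the percept describes. So, given the history at the start of age $t$,

$$\Pr\big(\text{an action reported at one of the ages } t-1,\dots,t+k-1\text{ is then redrawn by age }t+k\big)\le c(k+2)^2. \tag{4}$$

The following standard bound is our benchmark.

**Proposition 1.** *A strategy that never observes has level at most $R/q+O(c)$.*

*Proof.* By (4), we may ignore redraws at a cost of $O(c)$. An exploitation then pays at most $R$ plus the sum of the excesses $(x-R)^+$ of all earlier innovations. By (1), each excess has mean $dR/q$. An innovation at age $j\ge2$ therefore changes this bound by $W_{j+1}dR/q-w_jR\le0$. The innovation at age 1 adds $W_2dR/q$. The level is thus at most $R+dR/q=R/q$. ∎

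### 5.3 Equilibria

**Definition.** A strategy $s$ is an *equilibrium* if $\mathrm{EPRU}(s\mid s)\ge\mathrm{EPRU}(s'\mid s)$ for every $s'$.

This definition includes any influence that the focal agent has on others. A best response must be optimal at every history that it reaches with positive probability.

**Lemma 1.** *Every strategy has a best response. Moreover, suppose a legal move is prescribed at each history in some set. Then some strategy $s$ obeys the prescriptions and maximizes $\mathrm{EPRU}(\cdot\mid s)$ among all strategies that obey them. In particular, equilibria exist.*

The proof is in Appendix A.

## 6 Bounding Equilibrium Payoffs

We first show that a population which exploits all values in some range cannot favor the better ones among them. We then show that this makes agents stop searching just below that range as well.

### 6.1 Accepted Values Are Not Filtered

Let $A=\{v\in V:v>\theta\}$ for some $\theta$. A strategy *accepts* $A$ if it exploits after every percept whose value is in $A$. By induction on age, an agent using such a strategy has no record in $A$, except possibly for the action in its latest percept. After a percept in $A$, it therefore exploits that same action.

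A *draw* is one assignment of a value to an action, either initially or by a redraw. It is *current* until that action is next redrawn. Every nonempty percept reports one draw.

**Lemma 2.** *Suppose all agents other than the focal agent accept $A$.*

*(a) Let the focal agent use any strategy. Condition on its history and move at age $t$, and on the event that the resulting percept reports a draw that has value in $A$ and was never reported to it before. Then that value has law $\pi(\cdot\mid A)$.*

*(b) Suppose the focal agent also accepts $A$. Let $h$ be a history at age $t'\le t$ that does not end with a percept in $A$. Condition on $h$, on the move made there, and on $u_t\in A$. Then $u_t$ has law $\pi(\cdot\mid A)$.*

*Proof.* Generate the game from independent inputs: $\tau$, the deaths, the redraw times, the value of each draw, and the random numbers used for moves, innovations and observations. Let $r$ be the round in which the focal agent has age $t$.

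Fix a draw $D$ and all inputs except its value $\xi$. Suppose that for some $\xi\in A$ the conditioning event holds, and the focal agent's percept in round $r$ reports $D$. Then $D$ is not replaced before round $r$.

Every agent who receives a report of $D$ before round $r$ accepts $A$, since in case (a) the focal agent receives none. Each such agent exploits $D$'s action in every later round up to $r$ in which it is alive. In case (b) it follows that $h$ contains no report of $D$, for otherwise $h$ would end with one.

Now replace $\xi$ by another value in $A$. We claim that through round $r$, all agents make the same moves, exploit the same actions, and receive reports of the same draws. This follows by induction on the round:

- An agent who has had no report of $D$ has the same history as before, and so acts as before.
- An agent who has had one exploits $D$'s action, as before.
- The selections made by Inv and Obs do not depend on values.

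Hence the event that the conditions hold and $D$ is reported is the intersection of $\{\xi\in A\}$ with an event independent of $\xi$. Given this event, $\xi$ has law $\pi(\cdot\mid A)$. Summing over $D$ proves both parts. ∎

### 6.2 The Ceiling

To account for change, define

$$q_c=\frac{q\,(d+qc)}{d\,(1-c)^2}.$$

Then $q_0=q$, and $c\le d^2/2$ implies $q_c\le1-d/2$.

Let $\theta_c=\sup\{\theta\ge0:\theta\le q_cM(\theta)\}$. Since $M$ is bounded and nondecreasing, $\theta_c$ is the largest solution of $\theta=q_cM(\theta)$. In particular $\theta_0=\theta^*$.

**Theorem 1.** *Suppose $q_c<1$, and let $A=\{v\in V:v>\theta_c\}$. For all $N$, $\mu$ and $\beta\in[0,1)$, every equilibrium $s$ has the following properties:*

*(a) It accepts $A$ at every history that it reaches.*

*(b) At every age $t$, the law of $u_t$ given $u_t\in A$ is $\pi(\cdot\mid A)$.*

*(c) At every age, $\mathbb Eu_t\le M(\theta_c)$. Hence the level of $s$ is at most $M(\theta_c)$.*

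*Moreover, $M(\theta_c)=M(\theta^*)=\theta^*/q$ for all $c$ below a positive bound that depends only on $d$ and $\pi$.*

*Proof.* We prove (a) by downward induction on $v\in A$. Assume that $s$ accepts all values above $v$ at the histories it reaches, which is vacuous for $v=v_{\max}$. A history that some agent reaches with positive probability is also reached by the focal agent. Altering $s$ at the remaining histories does not change the law of play. So Lemma 2 applies to equilibrium play, with the set of values above $v$.

Let $h$ be a reached history at age $t$ whose last percept has value $v$. No record at $h$ exceeds $v$, and the last percept describes one of the two preceding rounds. Exploiting forever therefore earns at least

$$v\sum_{k\ge0}w_{t+k}(1-c)^{k+2},$$

whatever the other agents do.

Suppose that $s$ makes a learning move at $h$ with positive probability. That move pays nothing. Each later payoff is either at most $v\le M(v)$, or else exceeds $v$ and has conditional mean $M(v)$ by Lemma 2(b). The move and its continuation thus earn at most $M(v)W_{t+1}$. By (3), the advantage of exploiting forever is at least

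$$w_tv(1-c)^2-\sum_{k\ge1}w_{t+k}\Big(M(v)-v(1-c)^{k+2}\Big)\ \ge\ w_t\left(\frac{v(1-c)^2}{d+qc}-\frac{qM(v)}{d}\right). \tag{5}$$

The right side is positive, because $v>\theta_c$ implies $v>q_cM(v)$. This contradicts optimality at $h$, and proves (a).

Part (b) is Lemma 2(b) applied to the empty history. Part (c) follows because every payoff outside $A$ is at most $\theta_c\le M(\theta_c)$.

Finally, each $v\in V$ above $\theta^*$ satisfies $v>qM(v)$, and hence $v>q_cM(v)$ for small $c$. If $(\theta^*,\theta_c]$ contained values from $V$, the largest such $v$ would satisfy $q_cM(v)=q_cM(\theta_c)=\theta_c\ge v$. So for small $c$ it contains none, and $M(\theta_c)=M(\theta^*)$. ∎

If $\theta_c<\min V$, the ceiling is $\mathbb Ex$, which an agent can earn by innovating once. In that case Rogers' paradox holds exactly, in every equilibrium and at every population size.

### 6.3 Application to Other Social-Learning Games

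Lemma 2 uses only one property of Obs: the demonstrator is selected without reference to values. Theorem 1 therefore remains true on any network, and when selection depends on age or on an action's popularity.

When $c=0$, the theorem also holds if agents may exploit any known action. Here acceptance means exploiting the action just reported. At a shortest history where $v$ is not accepted, every other known action is worth less than $v$, so exploiting one of them loses utility. A learning move at that or any later age $t'$ earns at most $M(v)W_{t'+1}<vW_{t'}$. The induction proceeds as before.

## 7 Finding Equilibria That Approach the Ceiling

In this section we construct an exact equilibrium from each solution of (2) that is not in $V$. We prescribe a few moves, let Lemma 1 supply the rest, and then show that agents would have chosen the prescribed moves anyway.

### 7.1 Problem Specification

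We say that a statement holds *in the large-game limit* if it holds for all sufficiently small $c>0$, all sufficiently small $\beta>0$ (depending on $c$), and all sufficiently large $N$ and $\mu$ (depending on both).

Fix a nonempty set $A=\{v\in V:v>\theta\}$ and an age $t_0\ge2$. Call an agent *waiting* if its first move was a nonempty observation, it has not observed since, and none of its percepts had a value in $A$. The prescriptions are:

- **(P1)** Accept $A$.
- **(P2)** At age 1, a non-founder observes.
- **(P3)** At age $t_0$, a waiting agent observes.

### 7.2 Spreading High-Value Actions

Let $f_r$ be the fraction of the exploiters in round $r$ whose payoff is in $A$.

**Lemma 3.** *Let $\beta>0$, and suppose all non-focal agents use a strategy that obeys (P1)–(P3). For small $c>0$ there are numbers $r_0(c)$ and $\delta(c)$, independent of $\beta$ and with $\delta(c)\to0$ as $c\to0$, such that the following holds for each fixed $r\ge r_0(c)$. As $N,\mu\to\infty$, with probability tending to 1, round $r$ has at least a constant times $N$ exploiters and $f_r\ge1-\delta(c)$. The convergence is uniform in the strategy, and in the focal agent's strategy and birth round.*

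The proof is in Appendix A.

### 7.3 Best Responses

Now let $\theta\notin V$ solve (2). Write $C=M(\theta)$ and $m=\min A$, so that $qC=\theta<m$.

**Lemma 4.** *Suppose $s$ accepts $A$, and $c$ is below a bound that depends only on $d$ and $\pi$. Then every best response to $s$ accepts $A$ at all histories that it reaches.*

*Proof.* Otherwise, take a shortest reached history $h$ at which it does not. Let $t$ be the age at $h$, and let $v\in A$ be the value of the last percept. All other records at $h$ lie outside $A$. Condition on $h$ and on a learning move there.

For $j\ge t$, let $p_j$ be the probability of a learning move at age $j$, so that $p_t=1$. If that move reports a draw that is new to the agent and has value $y$, let $Z_j=(y-v)^+$. In all other cases let $Z_j=0$. Since $v\ge m$, Lemma 2(a) gives $\mathbb EZ_j\le p_j(C-m)$.

A draw with value in $A$ that was reported before age $t-1$ was exploited until it was replaced. It cannot be reported again, unless it is the draw in the last percept of $h$.

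Suppose the event in (4) does not occur. Then through age $t+k$ the agent exploits only actions reported since age $t-1$, and each pays its record. Any record above $v$ comes from a learning move that reported a new draw. Hence

$$u_{t+k}\le v\cdot\mathbf 1[\text{Exploit at age }t+k]+\sum_{j=t}^{t+k-1}Z_j.$$

By (3) and (4), the agent earns at most

$$vW_t+\sum_{j\ge t}p_j\big(W_{j+1}(C-m)-w_jv\big)+O(c)\,w_t.$$

The coefficient of $p_j$ is at most $w_j\big(q(C-m)/d-m\big)=-w_j(m-\theta)/d<0$. So the total is at most $vW_t-w_t(m-\theta)/d+O(c)w_t$. Exploiting forever earns at least $vW_t-O(c)w_t$, which is larger when $c$ is small. ∎

If $A\ne V$, let $m^-=\max(V\setminus A)$. Since $m^-<qC$, (3) allows us to choose $t_0\ge2$ such that

$$Cw_{j+1}>m^-w_j\quad\text{for all }j\ge t_0. \tag{6}$$

**Lemma 5.** *Suppose $A\ne V$ and $s$ obeys (P1)–(P3). In the large-game limit, every best response to $s$ obeys (P2) and (P3) at all histories that it reaches.*

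*Proof.* By Lemma 4, we may assume that the best response accepts $A$. Let $h$ be either a non-founder's empty history ($t=1$) or a waiting history at age $t=t_0$. In this proof, $o(1)$ denotes a quantity that vanishes in the large-game limit, uniformly in the strategies and in $h$.

We first determine the agent's beliefs at $h$. Suppose it makes the moves listed in $h$. Provided there is someone to observe at age 1, each percept of $h$ has conditional probability at least $c\min_v\pi(v)$. This is because the action concerned may be redrawn to the required value in the round that the percept describes. So once $\beta$ is small and $N,\mu$ are large, $h$ has probability at least $\frac12(c\min_v\pi(v))^{t_0}$.

This bound does not involve $\beta$, $N$ or $\mu$. Any event whose probability vanishes as $N,\mu\to\infty$ and then $\beta\to0$ therefore remains negligible given $h$. One such event is $\tau\le r_0(c)$. By Lemma 3, Obs at $h$ returns a value in $A$ with probability $1-o(1)$. By the law of large numbers for the $\mu$ current values, Inv does so with probability $\pi(A)+o(1)$.

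The agent has not observed since age 1, so $h$ is independent of whether its known actions were redrawn after they were last reported. The probability of such a redraw by age $j$ is at most $ct_0j$.

We now compare the three moves, counting earnings from age $t$ onward.

- **Obs**, followed by exploiting forever, earns at least $CW_{t+1}-o(1)$, by Lemma 2(a).
- **Inv** gives $\Pr(u_{t+1}\in A)\le\pi(A)+o(1)$. By Lemma 2(b), it earns at most
$$CW_{t+1}-w_{t+1}\,(1-\pi(A))\,(C-m^-)+o(1).$$
- **Exploit** is legal only if $t=t_0$. Let $\sigma>t_0$ be the age of the next learning move, possibly infinite. By Lemma 2(b), applied at age $\sigma$, the agent earns at most $\mathbb EH(\sigma)+o(1)$, where
$$H(j)=m^-(W_{t_0}-W_j)+CW_{j+1}.$$
By (6), $H$ is strictly decreasing for $j\ge t_0$. Hence $\mathbb EH(\sigma)\le H(t_0+1)<H(t_0)=CW_{t_0+1}$.

Both gaps are positive constants that depend only on $d$ and $\pi$, so Obs is the only optimal move. ∎

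**Theorem 2.** *Let $\theta\notin V$ satisfy $\theta=qM(\theta)$, and let $\epsilon>0$. In the large-game limit there is an equilibrium whose level is between $M(\theta)-\epsilon$ and $M(\theta)$.*

*Proof.* Suppose $A\ne V$. Apply Lemma 1 to (P1)–(P3) to obtain $s$, and let $s'$ be an unrestricted best response to $s$. By Lemmas 4 and 5, $s'$ can be made to obey the prescriptions without changing its EPRU. Thus $\mathrm{EPRU}(s\mid s)\ge\mathrm{EPRU}(s'\mid s)$, and $s$ is an equilibrium.

Its level is at most $C$ by Lemma 2(b). It is at least the level of observing once and then exploiting, which is at least $C-o(1)$ by the proof of Lemma 5.

If $A=V$, prescribe only (P1) and use Lemma 4. Innovating once earns $\mathbb Ex=C$, so the level is exactly $C$. ∎

A solution of (2) can lie in $V$ only if $q=v/M(v)$ for some $v\in V$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *Fix $\pi$. For all but finitely many $d$, the supremum of the equilibrium levels tends to $\theta^*/(1-d)$ in the large-game limit.*

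### 7.4 Removing the Ceiling

Theorem 1 assumes exact equilibrium and a demonstrator chosen without regard to payoff. Neither assumption can be dropped.

**Proposition 2.** *Let $\epsilon>0$. The following hold in the large-game limit.*

*(a) The strategy that exploits after a percept of value $v_{\max}$, and otherwise observes, has level at least $v_{\max}-\epsilon$ against itself. It is an $\epsilon$-best response to itself.*

*(b) If Obs samples two exploiters independently and reports one with the higher payoff, there is an exact equilibrium of level at least $v_{\max}-\epsilon$.*

*Proof.* Let $A=\{v_{\max}\}$. The strategy in (a) obeys (P1)–(P3) with $t_0=2$, so Lemma 3 gives its level. No strategy has a level above $v_{\max}$, which proves the second claim of (a).

For (b), we may assume $|V|\ge2$. Apply Lemma 1 to (P1) and (P2). A newborn now sees $v_{\max}$ with probability $2f-f^2$ when a fraction $f$ of the exploiters have it. The proof of Lemma 3 therefore applies, with $\eta=\lambda$ in (7).

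Best responses obey (P1) by (5) with $v=v_{\max}$, a case that requires no assumption about the other agents. They obey (P2) because Obs earns $W_2v_{\max}-o(1)$, whereas Inv loses a fixed amount at age 2. We conclude as in Theorem 2. ∎

**Example 1 (geometric utilities).** Let $d\le1/4$, and fix an integer $K\ge2/d$. Let $\pi(k)=2^{-k}$ for $1\le k<K$, and put the remaining mass on $K+1$. Then $\mathbb E[x\mid x\ge k]=k+1$ for $1\le k\le K$, and $M(\theta)\le\theta+2$.

- *Lone learners.* For integers $k<K$ we have $\mathbb E(x-k)^+=2^{1-k}$. Hence (1) gives $R\le\lceil\log_2(1/d)\rceil$.
- *All equilibria.* From $M(\theta_c)\le q_cM(\theta_c)+2$, the ceiling is at most $2/(1-q_c)$. This is at most $4/d$ whenever $c\le d^2/2$, for every $K$, $N$ and $\mu$. For sufficiently small $c$, the ceiling is at most $2/d$.
- *Constructed equilibria.* For each integer $C$ with $1/d<C<2/d$, the number $\theta=qC$ lies in $(C-2,C-1)$ and solves (2). Each such $C$ is a limit of equilibrium levels.
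- *Cooperation.* The strategy in Proposition 2(a) approaches $K+1$, which can be arbitrarily large.

For $d=0.02$ we get $R/q<4.62$, limiting equilibrium levels $51,52,\dots,99$, and a ceiling of 100. The constructed equilibria need enormous populations, since the values involved are very rare. The ceiling holds at every population size.

## 8 Behavior Common to All Equilibria

This section applies to every equilibrium, including those of the infinite game, and the order of limits is unrestricted. The idea is that one observation gives a newborn the average payoff of its elders. Because EPRU weights early rounds heavily, any improvement with age would make this a profitable deviation.

**Theorem 3.** *Fix $d$ and $\pi$. Take any sequence of games with $N,\mu\to\infty$ and $c,\beta\to0$, where $c=0$ and $\beta=0$ are allowed, and any equilibrium of each. With probability tending to 1:*

*(a) at each fixed age $t\ge2$, the focal agent exploits and receives the value of its first percept;*

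*(b) that value is at least $R$;*

*(c) if $\min V<q\,\mathbb Ex$, the agent's first move is Obs.*

*Proof.* Let $B_t$ be the highest record at the start of age $t$, or 0 if there is none, and let $Y=B_2$. It suffices to argue along a subsequence on which the law of $Y$ converges and all the limits $g_t=\lim\mathbb Eu_t$ and $b_t=\lim\mathbb EB_t$ exist.

Let $t\ge2$. By (4), with probability tending to 1 we have $B_t\ge Y$ and $u_t\le B_t$. In particular $g_t\le b_t$. Define

$$a_t=\frac1{W_t}\sum_{j\ge t}w_jg_j.$$

The agent could exploit forever from age $t$, so $a_t\ge b_t\ge g_t$. Since $a_t$ is a weighted average of $g_t$ and $a_{t+1}$, it follows that $a_{t+1}\ge a_t$.

Next, consider observing at age 1 and then exploiting forever. Let $P$ be the population's total payoff in round $\tau-1$, or 0 if the focal agent is a founder. Grouping agents by age gives

$$\mathbb EP/N\ \ge\ \sum_{t}dq^{t-1}(1-\beta)^t\,\mathbb Eu_t.$$

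Newborns cannot exploit, so with probability tending to 1 there are at most $qN+o(N)$ exploiters. The observed value therefore has mean at least $\mathbb EP/(qN)-o(1)$. Since this deviation is not profitable,

$$a_2\ \ge\ \sum_{j\ge2}dq^{j-2}g_j.$$

The sequence $q^j/w_j$ is strictly increasing, so we can write $dq^{j-2}=w_j\sum_{t=2}^j\nu_t$ with every $\nu_t>0$. Then

$$\sum_{j\ge2}dq^{j-2}g_j=\sum_{t\ge2}\nu_tW_ta_t\qquad\text{and}\qquad\sum_{t\ge2}\nu_tW_t=1.$$

Thus $a_2$ is at least an average, with positive weights, of the numbers $a_t\ge a_2$. All the $a_t$ must be equal. This forces $g_t=a_t$, and hence $g_t=b_t=b_2$ for every $t\ge2$. Since $V$ is finite, $u_t=B_t=Y$ with probability tending to 1.

Now let $y$ be a value that $Y$ takes with positive limiting probability. On the event $Y=y$, the agent could innovate at age $t$ and then exploit forever. As $\mu\to\infty$, the conditional law of the innovated value tends to $\pi$. Optimality therefore requires

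$$W_{t+1}\,\mathbb E\max(x,y)\le W_t\,y.$$

Letting $t\to\infty$ gives $q\,\mathbb E\max(x,y)\le y$, which means $y\ge R$. This proves (b). Since $R>0$, the equality $u_t=Y$ implies that the agent exploits, which proves (a).

Finally, $\min V<q\,\mathbb Ex$ is equivalent to $\min V<R$. An initial innovation returns $\min V$ with probability $\pi(\min V)>0$. By (b), the probability of an initial innovation tends to 0. ∎

Together with Theorem 1(b), this determines the payoff of every equilibrium in the following case.

**Corollary 2.** *If $V\cap[R,\theta^*]=\emptyset$, then along any sequence as in Theorem 3 the equilibrium level tends to $\theta^*/q$.*

**Example 2.** The main experiments in [4] use $d=1/4$ and a uniform $\pi$ on $\{20,40,80,160\}$. Here $R=72$, so in the limit only the values 80 and 160 are exploited. Although their games are small, these are the two values that dominate the steady state they report.

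## 9 Conclusion

### 9.1 Properties of Cultaptation

When change is slow, a lone learner is limited by the equation $R=q\,\mathbb E\max(x,R)$. A self-interested population is limited by $\theta=q\,\mathbb E[x\mid x>\theta]$. The difference is that observers never pay for the failed trials of others. This can raise the payoff exponentially, but the improvement ends at the values that every agent is content to keep, because nothing selects among those values.

Theorem 3 proves, in the limit, the preference for exploitation and observation that was seen in [4] and [15]. The uniqueness suggested in [4] fails in the long games of Example 1. Proposition 2 also shows that near-Nash equilibria should be interpreted with care, since one of them can pay arbitrarily more than every exact equilibrium.

### 9.2 Future Work

Theorem 1 says nothing when $c$ is much larger than $d^2$, and this includes most of the tournament's environments. In that range an agent might search for a spare action even while holding a very good one, which could restore selection among high values.

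Theorem 2 lets the population grow before the length of the game. We do not know whether the ceiling is always approached when $\beta=0$, where a population can lose all of its diversity. Outside the case of Corollary 2, we have not determined the worst equilibrium. Nor have we shown that our equilibria are evolutionarily stable, or that the ceiling survives a steady supply of mutants who compare demonstrators at their own expense.

## A Proofs

**Proof of Lemma 1.** Agents have perfect recall, so by Kuhn's theorem [9] a strategy is equivalent to drawing a pure strategy independently at birth. The pure strategies that obey the prescriptions form a countable product of finite sets. The probability measures on this product form a convex set that is compact in the weak topology.

The function $\mathrm{EPRU}(s'\mid s)$ is affine in $s'$. The weights $w_t$ are summable, and the time from the start of play or the last reset to $\tau$ has a law that does not depend on the strategies. So, up to a uniformly small error, EPRU is determined by a bounded number of rounds. Over those rounds it is a polynomial in the probabilities of finitely many cylinder sets. Hence EPRU is jointly continuous.

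Best responses therefore exist, and the restricted best-response correspondence has a closed graph and nonempty convex values. Any such correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point [6]. ∎

**Proof of Lemma 3.** Only boundedly many rounds are involved. All counts below hold up to errors that are $o(N)$ in probability, uniformly in the strategies, and the focal agent is absorbed in these errors. Put $\rho=q(1-c)$. Call an agent *secure* at the end of a round if its percept in that round reports a draw that has value in $A$ and is still current.

*Step 1: laws of large numbers.* We show by induction on $r$ that:

1. no action is known to more than $o(N)$ of the agents in round $r$;
2. at least $\pi(A)\rho^{r-1}N$ founders are secure at the end of round $r$, and for $r\ge2$ at least that many exploit in round $r$ with payoff in $A$.

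Given the past and the moves of round $r$, the learners select their actions independently. Each selects any given action with probability at most some $p=o(1)$. For Inv, this is because $\mu\to\infty$. For Obs, it follows from claims 1 and 2 for round $r-1$; when $r\le2$ there is nothing to observe. If $n_i$ learners select action $i$, then $\sum_in_i^2$ has conditional mean at most $N+pN^2$. So $\max_in_i=o(N)$, which proves claim 1.

The actions exploited or observed in round $r$ are independent of that round's redraws. By claim 1, within any group chosen independently of those redraws, the number of agents whose action is redrawn has conditional variance $o(N^2)$. The same holds for the number of founders whose first value lies in $A$.

By Chebyshev's inequality, the following hold for any group determined before the relevant random choices are made:

- A fraction $q$ of the group survives a round.
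- At least a fraction $\rho$ of its secure agents survive, exploit with payoff in $A$, and are secure again.
- Of its agents who observe in a round $r\ge3$, a fraction $f_{r-1}$ see a value in $A$, and a fraction $(1-c)f_{r-1}$ become secure.

Claim 2 follows.

*Step 2: one cohort.* Let $T=\lceil1/c\rceil$, with $c$ small enough that $T>t_0$. Let $r\ge T+2$, and suppose $f_{r'}\ge\phi-o(1)$ for $r-T\le r'<r$. Consider the agents who have age $t$ in round $r$, where $2\le t\le T$.

This cohort had $dN$ members at birth. By (P2), after their first move a fraction $(1-c)f$ were secure and a fraction $1-f$ were waiting, for some $f\ge\phi-o(1)$. So at least $dN(1-c)\rho^{t-1}\phi$ of them exploit with payoff in $A$ in round $r$.

For $t>t_0$ we can do better. Give each secure member weight 1 and each waiting member weight $\phi$. After age 1, the total weight is at least $dN(1-c)\big(\phi+\phi(1-\phi)\big)$. In each later round, a surviving waiting agent does one of three things:

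- it remains waiting;
- it becomes secure through Inv or Exploit; or
- it observes, and becomes secure with probability at least $(1-c)\phi-o(1)$.

Each round therefore multiplies the total weight by at least $\rho$. By (P3), no member is waiting after age $t_0$. So at least $dN(1-c)\rho^{t-1}\big(\phi+\phi(1-\phi)\big)$ members exploit with payoff in $A$ in round $r$.

*Step 3: iteration.* At most $qN$ agents exploit in any round. Summing over the cohorts gives $f_r\ge\Phi(\phi)-o(1)$, where

$$\Phi(\phi)=\lambda\phi+\eta\,\phi(1-\phi),\qquad\lambda=\sum_{t=2}^{T}dq^{t-2}(1-c)^t,\qquad\eta=\sum_{t=t_0+1}^{T}dq^{t-2}(1-c)^t. \tag{7}$$

Since $\eta\le\lambda$, the function $\Phi$ is nondecreasing on $[0,1]$. As $c\to0$ we have $\lambda\to1$ and $\eta\to q^{t_0-1}$. Hence the fixed point $\phi^*=1-(1-\lambda)/\eta$ lies in $(0,1)$ for small $c$, and tends to 1. On $(0,\phi^*)$ we have $\Phi(\phi)>\phi$.

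Choose $0<\phi_0<\min(\phi^*,\pi(A)\rho^{T})$, and let $\phi_{n+1}=\Phi(\phi_n)$, so that $\phi_n\uparrow\phi^*$. By claim 2, $f_r\ge\phi_0-o(1)$ for $2\le r\le T+1$. Step 2 extends this bound to every $r\ge2$. By induction on $n$, it then gives $f_r\ge\phi_n-o(1)$ for every fixed $r\ge2+nT$.

Set $\delta(c)=2(1-\phi^*)$, choose $n$ with $\phi_n>1-\delta(c)$, and take $r_0(c)=2+nT$. ∎
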